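# COMPOSITIONS OF GRADIENTS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Asplund and Rockafellar [5, §5] characterized the convex functions whose gradient is a homeomorphism, and showed that the inverse homeomorphism is the gradient of the conjugate function. Gradient homeomorphisms of $R^n$ are therefore closed under inversion, although not under composition. Here we determine the group they generate, for every $n\ge3$.

The group consists of the *smoothable* homeomorphisms, those which can be reached from the identity by an isotopy that is smooth until its last instant. Moreover, the number of gradients needed is bounded in terms of $n$ alone (Theorem 3). We deduce that for $n\ne2,4$ every orientation-preserving homeomorphism of $R^n$ has the form
$$h=\nabla f_N\circ\cdots\circ\nabla f_1,\qquad N=N(n),$$
where each $f_i$ is convex and each $\nabla f_i$ is a homeomorphism of $R^n$ (Theorem 4). The equality holds on all of $R^n$, and $h$ is subject to no condition of regularity or growth. Both exceptions are real. In the plane the obstruction is winding. In $R^4$ it is exactly the failure of smoothability, which occurs because of exotic differentiable structures. We do not determine the group in the plane or in infinite dimensions.

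For linear maps the corresponding result is due to Ballantine [6]: a matrix with positive determinant is a product of five positive definite matrices. The nonlinear question arises in optimal transport, where gradients of convex functions are the optimal maps [7]. Abdelgalil and Georgiou [1], [2] have proved that a diffeomorphism of a compact Riemannian manifold which is isotopic to the identity is a finite composition of optimal maps, with a bound on the number of factors near the identity. Approximation of diffeomorphisms of $R^n$ by compositions of simple maps, without a bound on their number, is treated in [23].

The use of Baire category below follows Kahane's proof [16] of Kolmogorov's superposition theorem. The commutator device of §3 goes back to Anderson [4]; see also [9]. Other borrowed ideas are credited where they occur.

**2. Basic definitions.** Let $\mathcal H$ be the group of orientation-preserving homeomorphisms of $R^n$, with identity $I$. Under uniform convergence on compact sets it is a Polish group. Products of maps are compositions. *Smooth* means $C^\infty$, and a *diffeomorphism*, unless otherwise described, is a smooth diffeomorphism belonging to $\mathcal H$. The support of $h$ is the closure of $\{x\mid h(x)\ne x\}$, and $B_r$ is the open ball of radius $r$ about $0$. The letter $C$ stands for various constants depending only on $n$.

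Let $\mathcal G$ be the set of homeomorphisms of $R^n$ of the form $\nabla f$ with $f$ convex. By the corollary to Theorem 5 of [5], these $f$ are the differentiable, strictly convex functions with $f(x)/|x|\to\infty$, and $\mathcal G^{-1}=\mathcal G$. Thus $\mathcal G$ is a convex set of maps containing $I$, and it is a closed subset of $\mathcal H$. It is stable under conjugation by similarities and under composition with translations. It contains the positive definite matrices and the *radial* maps $x\mapsto\rho(|x|)x/|x|$, where $\rho$ is a homeomorphism of $[0,\infty)$. Pointwise convergence of potentials implies convergence in $\mathcal G$ [22, Theorem 25.7].

We call $g\in\mathcal G$ *regular* if it is smooth with positive definite derivative. The set of products of $k$ elements of $\mathcal G$ is written $\mathcal G^k$. Convexity being a local property, we have:

(2.1) *If $g,\gamma\in\mathcal G$ have disjoint supports, or if $g$ is a translation on an open ball containing the support of $\gamma$, then $g\gamma=g+\gamma-I\in\mathcal G$.*

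A homeomorphism $x\mapsto x+F(x)v$, with $F$ real-valued and $v$ a unit vector, is *axial* if it is increasing on every line parallel to $v$. The direction $e_n$ is called vertical.

A *smoothing path* is a continuous path $(h_t)_{0\le t\le1}$ in $\mathcal H$, with $h_0=I$, which for $t<1$ is a smooth family of diffeomorphisms. If this also holds at $t=1$, we speak of a *smooth isotopy*. The endpoints of smoothing paths are the *smoothable* homeomorphisms. They form a subgroup $\mathcal S$ of $\mathcal H$. For an open neighborhood $V$ of $I$ in $\mathcal H$, let $V^\circ$ be the set of endpoints of smoothing paths lying in $V$.

**PROPOSITION 1.** (a) *The sets $V^\circ$ are a base at $I$ for a Polish group topology on $\mathcal S$.*

(b) *Every diffeomorphism is smoothable. Each $V^\circ$ contains all diffeomorphisms which are sufficiently $C^1$-close to $I$ on a sufficiently large ball.*

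(c) *If a smooth family of diffeomorphisms $h_\lambda$ tends to $h$ in $\mathcal H$ as $\lambda\downarrow0$, then $h\in\mathcal S$ and $h_\lambda\to h$ in $\mathcal S$. The compactly supported diffeomorphisms are dense in $\mathcal S$.*

(d) *The set $\mathcal G$, and the set of axial maps in a given direction, lie in $\mathcal S$. On each of them the topologies of $\mathcal S$ and $\mathcal H$ agree.*

**Proof.** (a) The smoothing paths form a closed subgroup of the product of two Polish groups: $C([0,1],\mathcal H)$, and the diffeomorphism group of $[0,1)\times R^n$ under $C^\infty$ convergence on compact sets. Its quotient $\mathcal S$ by the closed normal subgroup of loops is Polish, and $V^\circ$ is open in it. Any neighborhood of the constant path contains, for some $V$ and some $t_0<1$, all paths in $V$ which are stationary on $[0,t_0]$. By reparametrization, its image contains $V^\circ$.

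(b) The maps $x\mapsto t^{-1}(h(tx)-h(0))+th(0)$ join a diffeomorphism $h$ smoothly to $Dh(0)$, which can be joined to $I$ through linear maps. If $h$ is $C^1$-close to $I$ on $B_r$, all these maps can be taken uniformly close to $I$ on $B_r$.

(c) For the first assertion use the paths $t\mapsto h_\lambda^{-1}h_{(1-t)\lambda}$. It follows that diffeomorphisms are dense. By isotopy extension, a diffeomorphism agrees on any given ball with a compactly supported one, and (b) applies.

(d) Let $\varphi_\lambda$ be the usual even mollifier supported in $\bar B_\lambda$. Put $g_\lambda=g*\varphi_\lambda+\lambda I$ if $g\in\mathcal G$, and $g_\lambda=g*\varphi_\lambda$ if $g$ is axial. These are regular elements of $\mathcal G$ and axial diffeomorphisms respectively, so (c) applies. The segment between two diffeomorphisms of the same one of these kinds consists of diffeomorphisms.

Given a symmetric $V$, take a convex neighborhood $O$ of $g$ in its class with $O^{-1}O\subset V$. We have $g'_\lambda\in O$ for all $g'$ near $g$ and all small $\lambda$. Each of the three factors in
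$$g^{-1}g'=(g^{-1}g_\lambda)\,(g_\lambda^{-1}g'_\lambda)\,((g'_\lambda)^{-1}g')$$
then lies in $V^\circ$. This proves (d), and also shows that regular elements are dense in $\mathcal G$.

**PROPOSITION 2.** (a) *If $f$ is differentiable and strictly convex near $\bar B_{r+1}$, then $\nabla f$ agrees on $B_r$ with a compactly supported element of $\mathcal G$. This element can be taken regular if $f$ is smooth with positive definite Hessian.*

(b) *An element of $\mathcal G$ fixing $0$ is a limit of elements of $\mathcal G$ equal to $I$ near $0$.*

**Proof.** Let $m_\kappa(u,v)=\frac12(u+v)+\vartheta(u-v)$, where $\vartheta$ is smooth, even and convex, and $\vartheta(t)=|t|/2$ for $|t|\ge\kappa$. Applied to two functions, $m_\kappa$ preserves strict convexity and positivity of the Hessian.

For (a), take a potential $\psi$ of a compactly supported radial diffeomorphism, with $\psi<f-1$ on $B_r$ and $\psi>f+1$ on $\partial B_{r+1}$. Use $m_1(f,\psi)$ on $B_{r+1}$ and $\psi$ outside.

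For (b), normalize the potential by $f(0)=0$, and let $4\kappa>0$ be its minimum on $\partial B_r$. Take a potential $\psi$ of a radial diffeomorphism equal to $I$ near $0$, with $\kappa<\psi<3\kappa$ on $\bar B_r$. Use $m_\kappa(f,\psi)$ on $B_r$ and $f$ outside, and let $r\downarrow0$.

**3. Approximation with boundedly many factors.** For $h\in\mathcal S$, let $\ell(h)\le\infty$ be the least $k$ such that $h$ lies in the closure of $\mathcal G^k$ in $\mathcal S$. The function $\ell$ is subadditive and lower semicontinuous. It is invariant under inversion and under conjugation by similarities. We shall prove that it is bounded when $n\ge3$.

**PROPOSITION 3.** *One has $\ell(h)\le2$ if $h$ is axial, $\ell(h)\le2n$ if $h$ is smooth with $\|Dh-I\|\le1/2$ everywhere, and $\ell(h)\le C$ if $h\in\mathcal H$ is affine.*

**Proof.** In the axial case we may assume that $h(x,z)=(x,\alpha(x,z))$ is a diffeomorphism, where $x\in R^{n-1}$. Choose a smooth $\phi$ with $\partial_z\phi=\alpha$. For small $\varepsilon$, the function $|x|^2/2+\varepsilon\phi$ has positive definite Hessian near $\bar B_{r+1}$, so its gradient agrees on $B_r$ with a regular element of $\mathcal G$. Following this by $\operatorname{diag}(1,\dots,1,1/\varepsilon)$, we obtain $(x+\varepsilon\nabla_x\phi,\alpha)$ on $B_r$. Now apply Proposition 1(b). (This degeneration is the one in [10].)

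If $\|Dh-I\|\le1/2$, the maps $H_i=(h_1,\dots,h_i,x_{i+1},\dots,x_n)$ are diffeomorphisms, and each $H_iH_{i-1}^{-1}$ is axial. The affine case follows by polar decomposition, since every rotation is the seventh power of a rotation within $1/2$ of $I$.

**PROPOSITION 4.** *Let $s$ be a diffeomorphism with $\ell(s)\le k$.*

(a) *If $s$ has compact support in an open ball $B$, then $s$ is a limit in $\mathcal S$ of products of $2k+4$ elements of $\mathcal G$ with compact support in $B$.*

(b) *If $s=I$ near a closed ball $B$, then $s$ is a limit in $\mathcal S$ of products of $2k+4$ elements of $\mathcal G$ equal to $I$ on $B$.*

**Proof.** (a) Let $B=B_1$ and $\operatorname{supp}s\subset B_r$, where $r<r'<1$. For $0<\lambda<1$ take a radial diffeomorphism $\theta$ supported in $B_{r'}$ and equal to $\lambda I$ on $B_r$. Then $\theta s^{-1}\theta^{-1}=\lambda s^{-1}(\cdot/\lambda)$, so that
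$$s\theta s^{-1}\theta^{-1}\to s\tag{3.1}$$
as $\lambda\downarrow0$. This holds in $\mathcal H$ even if $s$ is merely a homeomorphism. For our $s$ it holds in $\mathcal S$, by Proposition 1(c).

Fix $\theta$, and take $P\in\mathcal G^k$ close to $s$, with compactly supported factors. Then $Q=P\theta P^{-1}\theta^{-1}$ is close to the commutator in (3.1), and its support lies in $P(\operatorname{supp}\theta)\cup\operatorname{supp}\theta\subset B_{r'}$. For small $\beta$, the map $Q_\beta=\beta Q(\cdot/\beta)$ is a product of $2k+2$ elements of $\mathcal G$ supported in $B$. Finally $Q=\rho^{-1}Q_\beta\rho$, where $\rho$ is radial, supported in $B$, and equal to $\beta I$ on $B_{r'}$.

(b) Let $B=\bar B_1$ and $s=I$ on $B_{r''}$, where $1<r<r'<r''$. Take a radial diffeomorphism $\theta$ equal to $I$ on $B_{r'}$ and to $\lambda I$ outside $B_{r''}$. Then (3.1) holds as $\lambda\to\infty$.

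Fix $\theta$ and approximate $s$ by $P\in\mathcal G^k$. Composing the factors of $P$ with translations, we can make each of them fix $0$; this replaces $P$ by $P-P(0)$, which is still close to $s$. By Proposition 2(b), we may then assume that each factor equals $I$ near $0$. Now $Q=P\theta P^{-1}\theta^{-1}$ equals $I$ on $B_r$. For large $\beta$, the $2k+2$ factors of $Q_\beta$ equal $I$ on $B$. Again $Q=\rho^{-1}Q_\beta\rho$, where this time $\rho$ is radial, equal to $I$ on $B$ and to $\beta I$ outside $B_r$.

**COROLLARY.** *Let $s$ be a diffeomorphism with compact support in a finite union of disjoint open balls. If its part in each ball has $\ell\le k$, then $\ell(s)\le2k+4$.*

**Proof.** Apply (a) in each ball, and merge corresponding factors by (2.1).

Two elementary facts will be used repeatedly. Put $\nu=(2n)^n$.

(3.2) *For every $r>0$, a compact set can be covered by finitely many open balls of radius $r$ which meet it and which fall into $\nu$ families of disjoint balls.*

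Indeed, take centers in $(r/\sqrt n)Z^n$ and sort them by residues modulo $2n$.

(3.3) *Let $a=I+Fv$ be axial with compact support. Let $\phi_1,\dots,\phi_q$ be nonnegative continuous functions with $\sum\phi_c\ge|F|$, whose partial sums $\psi_c$ are $\frac12$-Lipschitz along lines parallel to $v$. Then $a=b_1\cdots b_q$, where $b_c$ is axial in direction $v$ and supported in $\operatorname{supp}a\cap\operatorname{supp}\phi_c$.*

To see this, form $a_c$ by truncating $F$ to $[-\psi_c,\psi_c]$. On each line, $a_c$ is the median of three strictly increasing functions, so it is axial. Put $a_0=I$ and $b_c=a_{c-1}^{-1}a_c$.

**PROPOSITION 5.** *Given a diffeomorphism $h$ and a compact set $K$, there is a $\delta>0$ such that $\ell(hah^{-1})\le C$ for every axial $a$ supported in $K$ with $|a-I|\le\delta$.*

**Proof.** Let $B$ be a ball of small radius $r$ meeting $h(K)$, and let $A$ be the affine part of $h^{-1}$ at its center. Cutting off $A^{-1}h^{-1}-I$ within the doubled ball gives a map with derivative $O(r)$. By Proposition 3 we can therefore fix $r$ so that, on each such $B$, the map $h^{-1}$ agrees with a diffeomorphism $g_B$ having $\ell(g_B)\le C$.

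Cover $h(K)$ as in (3.2), and let $U_c$ be the preimage under $h$ of the union of the $c$th family. Choose smooth $\phi_c\ge0$, compactly supported in $U_c$, with $\sum|\nabla\phi_c|\le1/2$ and $\delta=\min_K\sum\phi_c>0$.

By (3.3), it suffices to bound $\ell(hbh^{-1})$ for axial $b$ with compact support in one $U_c$. By mollification and Proposition 1(d), we may take $b$ to be a diffeomorphism. The part of $hbh^{-1}$ in a ball $B$ of the family is $g_B^{-1}b'g_B$ with $b'$ axial. The preceding corollary completes the proof.

For the rest of §§3 and 4 we assume $n\ge3$. The next result, like the bounded factorization of matrix functions in [24], depends on this assumption.

**PROPOSITION 6.** *Let $A(t)$, $t\in J$, be a smooth path in $GL^+(n-1)$ on a compact interval. There is a diffeomorphism $g$ with $\ell(g)\le C$ such that, for $t\in J$, one has $g(te_n)=te_n$, and $Dg(te_n)$ induces $A(t)$ on $R^n/Re_n$.*

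**Proof.** We may assume $J\subset(0,\infty)$. Write $A=OU$, with $O(t)$ a rotation and $U(t)$ upper triangular with positive diagonal. After extension of $U$ to $R$, the map $(x,z)\mapsto(U(z)x,z)$ is a product of $n-1$ axial maps. It remains to treat $O$, which we regard as a path in $SO(n)$ fixing $e_n$.

Call a path $\exp X(t)$ *elementary* if $X$ is smooth and skew with $\|X\|\le\pi$. We claim that a smooth path in $SO(j)\subset SO(n)$ is a product of at most $2j-2$ elementary paths.

For $j=2$, rotation through $\vartheta(t)$ is the product of two half-turns of $R^3$, about the axes in the $(e_1,e_2)$-plane with angles $\vartheta(t)/2$ and $0$. For $j\ge3$, the path $O(t)e_j$ omits some point $-q$ of $S^{j-1}$. A constant rotation carries $e_j$ to $q$, and the shortest rotation carries $q$ to $O(t)e_j$. Both are elementary, and removing them leaves a path in $SO(j-1)$. The claim follows.

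An elementary path is the thirteenth power of a path $Y$ with $\|Y-I\|\le1/4$. So $O$ is a product of at most $C$ such paths $Y$. Extend each to $(0,\infty)$, with the same bound, so as to be constant near $0$ and $\infty$, and put $R_Y(x)=Y(|x|)x$. The product of the maps $R_Y$ has the required value and normal derivative along $Je_n$.

Conjugation by the radial map $|x|^{\alpha-1}x$ turns $R_Y$ into $x\mapsto Y(|x|^\alpha)x$. The derivative of this map is within $1/4+\alpha\sup_r\|rY'(r)\|$ of $I$. Taking $\alpha$ small gives $\ell(R_Y)\le2n+2$.

A *system of arcs* is a smooth embedding $\gamma:J\to R^n$, where $J\subset R$ is a finite union of disjoint compact intervals. Let $\ell(\gamma)$ be the least value of $\ell(g)$ over diffeomorphisms $g$ with $g(\gamma(t))=te_n$ on $J$. Call $\gamma$ *flat* if its orthogonal projection on some hyperplane is an embedding. Then
$$\ell(\gamma)\le C\quad\text{for flat }\gamma.\tag{3.4}$$
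Indeed, after a rotation $\gamma=(p,z)$ with $p$ an embedding. A map $(x,z)\mapsto(x,z+F(x))$ turns this into $(p(t),t)$. Extend $p$ to $R$ and apply $(x,z)\mapsto(x-p(z),z)$, a product of $n-1$ axial maps.

A *vertical system* consists of segments on distinct vertical lines. Since $n\ge3$, it is flat.

**PROPOSITION 7.** *Let $h$ be a compactly supported diffeomorphism such that $\ell(h\gamma)\le k$ for every vertical system $\gamma$. Then $\ell(h)\le C(k+1)$.*

**Proof.** For large $r$, let $T$ be a compactly supported vertical axial diffeomorphism moving $B_r$ off itself. Then $hTh^{-1}T^{-1}=h$ on $B_r$. By Proposition 1(b), it suffices to prove $\ell(hTh^{-1})\le C(k+1)$.

Let $\operatorname{supp}T\subset(-R,R)^n$. Take $\delta\le1/2$ from Proposition 5 for $K=[-R-2,R+2]^n$. The cubes $Q_p=p+(-\delta,\delta)^{n-1}$, $p\in\delta Z^{n-1}$, cover $R^{n-1}$, and by parity they fall into $2^{n-1}$ families of disjoint cubes. Apply (3.3) with functions independent of $x_n$, and mollify. This reduces us to the case where $T$ is an axial diffeomorphism with compact support in
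$$\bigcup_{p\in P}Q'_p\times(-R,R).$$
Here $P$ is a finite set of centers from one family, each $Q_p$ with $p\in P$ meets $(-R,R)^{n-1}$, and $Q'_p$ is a slightly smaller concentric open cube.

For $j<n$, take a smooth nondecreasing function $\sigma_j$ on $R$ which equals $p_j$ on the $j$th side of each $Q'_p$, and is the identity outside the $j$th sides of the $Q_p$. Consider the map which adds $(1-\lambda)(\sigma_j(x_j)-x_j)$ to $x_j$, and cut off this increment in the other variables. Multiplying these maps, we obtain a smooth family $S_\lambda$, $0<\lambda\le1$, with
$$S_\lambda(p+u,z)=(p+\lambda u,z)\qquad(p+u\in Q'_p,\ |z|<R).$$
Each $S_\lambda$ is a product of $n-1$ axial diffeomorphisms, supported in $K$ and within $\delta$ of $I$. Hence
$$\ell(S_\lambda)\le C,\qquad \ell(hS_\lambda h^{-1})\le C.\tag{3.5}$$

Let $\gamma$ parametrize $P\times[-R,R]$. Choose $g_1$ and $g_2$ straightening $\gamma$ and $h\gamma$, with $\ell(g_1)\le C$ and $\ell(g_2)\le k$. Then $g_2hg_1^{-1}$ fixes $Je_n$ pointwise. Interpolate its normal derivative across the gaps of $J$, and realize the resulting path by a diffeomorphism $g_3$ as in Proposition 6. Put $g=g_2^{-1}g_3g_1$. Then $\ell(g)\le k+C$, and $w=h^{-1}g$ fixes the segments pointwise and has normal derivative $I$ along them. Thus
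$$w^{\pm1}(p+\lambda u,z)=(p+\lambda u+O(\lambda^2),\ z+O(\lambda)).$$

It follows that $w_\lambda=S_\lambda^{-1}wS_\lambda$ and its inverse tend to $I$ uniformly near $\operatorname{supp}T$. Therefore $w_\lambda Tw_\lambda^{-1}\to T$ uniformly, and also in $\mathcal S$ by Proposition 1(c). On the other hand,
$$hw_\lambda=(hS_\lambda^{-1}h^{-1})\,g\,S_\lambda$$
has $\ell\le k+C$ by (3.5). Since $hTh^{-1}$ is the limit of $(hw_\lambda)T(hw_\lambda)^{-1}$, the proof is complete.

**PROPOSITION 8.** *Every system of arcs $\gamma$ satisfies $\ell(\gamma)\le C$.*

**Proof.** If $n\ge4$, the secant and tangent directions form a null set in the sphere, so $\gamma$ is flat. Let $n=3$. We shall wind $\gamma$ about an axis, as in Alexander's theorem on braids [3], and then slide it along itself.

*Step 1. If a compactly supported diffeomorphism $h$ preserves every half-plane bounded by a given line, then $\ell(h)\le C$.*

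Take the line to be vertical. The image under $h$ of a vertical system splits into finitely many groups of arcs, lying on the line or in distinct open half-planes. The groups have disjoint horizontal projections, so one vertical axial map translates them into disjoint ranges of height. Projection in a generic horizontal direction is then an embedding. Apply (3.4) and Proposition 7.

*Step 2. Winding about an axis.*

We use the following observation. Suppose $(p(t),z(t))$ is an embedded arc with $p$ an immersion, and that $\tilde z$ is a smooth function which orders $s$ and $t$ as $z$ does whenever $p(s)=p(t)$. Then an axial diffeomorphism carries $(p,z)$ to $(p,\tilde z)$. Indeed, linear interpolation is an isotopy of embeddings whose velocity is vertical, and this velocity extends to a compactly supported vertical field.

Join the arcs of $\gamma$ into one embedded arc $(x(t),y(t),z(t))$. By a diffeomorphism $C^1$-close to $I$ we put it in general position, as follows. The curve $(x,y)$ is immersed, with finitely many double points and no triple points. The function $x$ has finitely many critical points. These and the two ends have distinct $x$-values, and none of them belongs to a double point.

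Divide the parameter interval at points $t_0<\dots<t_m$, which include the ends and the critical points of $x$, and have distinct $x$-values. Write $I_j=[t_j,t_{j+1}]$. By inserting further points, arrange that at each double point the upper branch is interior to an even interval and the lower branch is interior to an odd one. Let $b$ be smooth, with simple zeros exactly at the $t_j$ and with sign $(-1)^j$ inside $I_j$. By the observation, we may replace $z$ by $b$.

The curves $(x,y)|I_j$ with $j$ of one parity are disjoint graphs over intervals of the $x$-axis. They can be given distinct integer labels $c_j$ so that, over any abscissa, the higher graph has the larger label (cf. [15]). For this it is enough, by induction, to find a graph with nothing above it. Among the graphs whose left end has nothing above it, take one whose left end is farthest to the right. If anything lay above this graph, then the highest graph at the first abscissa where this happened would begin there, contrary to our choice.

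The curve $(x,b)$ is immersed. The parameters of its multiple points form a compact set $E$ containing no $t_j$. Two parameters with the same image lie in different intervals of the same parity. On the interior of $I_j$ choose a smooth $q$ with $q'>0$ such that

- $q=-1/|b|$ near $t_j$, and $q=1/|b|$ near $t_{j+1}$;
- $|q-(-1)^jc_j|<1/3$ on $E\cap I_j$.

Then $a=bq$ extends smoothly across each $t_j$, near which it is the constant $-\operatorname{sign}b'(t_j)$. At multiple points of $(x,b)$ it orders parameters as $y$ does, so we may replace $y$ by $a$.

Now $ba'-ab'$ equals $b^2q'$ away from the $t_j$, and equals $|b'|$ at them. Hence the arc $(x,a,b)$ misses the $x$-axis, and its angle $\vartheta=\arg(b+ia)$ about that axis has positive derivative.

*Step 3. Sliding the arc.*

Parametrize this arc by its angle, as $\zeta(\vartheta)$, $\vartheta_0\le\vartheta\le\vartheta_1$. Take an integer $k$ with $2\pi k>\vartheta_1-\vartheta_0$. Prolong $\zeta$ up to $\vartheta_1+2\pi k$, still parametrized by angle, so that $x'>0$ on $[\vartheta_0+2\pi k,\vartheta_1+2\pi k]$. By general position, the prolonged arc can be taken embedded.

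Extend its tangent to a smooth vector field $X$ with $X\vartheta=1$, equal to the rotation field outside a compact set missing the axis. The time-$2\pi k$ map of $X$ is of the kind treated in Step 1. It carries the original arc onto an arc with $x'>0$, which is flat. This finishes the proof.

Propositions 1(c), 7 and 8 now give the following result.

**THEOREM 1.** *For each $n\ge3$ there is an $M=M(n)$ such that $\mathcal G^M$ is dense in $\mathcal S$.*

**4. Chains of gradient mappings.** To pass from approximation to equality, we must be able to absorb an error into a product without adding factors. By (2.1) there is room for this wherever many consecutive factors act as translations. We show here that a small perturbation provides such room along every trajectory starting in a given compact set.

A *chain* is a finite sequence $(g_1,\dots,g_L)$ in $\mathcal G$, and its product is $g_L\cdots g_1$. Fix an even integer $m$.

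**PROPOSITION 9.** *Let $E$ and $F$ be subspaces of $R^n$ of complementary dimensions. Consider the chains of $m+3$ positive definite matrices such that $A_{m+3}\cdots A_1E\cap F=\{0\}$. Each can be joined, through such chains, to one with $A_1=\dots=A_m=I$.*

**Proof.** Let $d=\dim E$; we may assume $0<d<n$. Regard oriented $d$-planes as unit simple $d$-vectors. They form a connected manifold of dimension $d(n-d)\ge2$. Write $P\sim Q$ if $\langle P,Q\rangle>0$. This means that $Q$ is the graph of a linear map $T:P\to P^\perp$, with the induced orientation. We need two facts.

(i) *The set of positive definite $A$ with $AP=Q$ is convex, and it is nonempty exactly when $P\sim Q$. The map $A\mapsto AP$ is a submersion.*

Indeed, the compression of $A$ to $P$ has positive determinant, so $P\sim AP$. The condition $AP\subset Q$ is linear in $A$. If $P\sim Q$, the matrix
$$\begin{pmatrix}I&T^*\\T&I+TT^*\end{pmatrix}$$
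satisfies it. Finally, symmetric variations of $A$ restrict to arbitrary maps $P\to P^\perp$, and $P^\perp$ is complementary to $AP$.

(ii) *If $Q\ne-P$, the set of $P'$ with $P\sim P'\sim Q$ is nonempty and connected.*

This is clear if $Q=P$. Otherwise let $\vartheta_1,\dots,\vartheta_r$, $r\ge1$, be the nonzero principal angles. There is an orthonormal basis $(p_i)$ of $P$, and there are orthonormal $q_1,\dots,q_r\in P^\perp$, such that $Q$ is spanned by the vectors $\cos\vartheta_i\,p_i+\sin\vartheta_i\,q_i$ for $i\le r$ and $p_i$ for $i>r$. If $P'$ is the graph of $T$, the condition $P'\sim Q$ prescribes the sign of
$$\det\big(\delta_{ij}\cos\vartheta_i+\sin\vartheta_i\,\langle q_i,Tp_j\rangle\big)_{i,j\le r}.$$
This matrix is a surjective affine function of $T$, and each half of $GL(r)$ is connected. So (ii) holds.

Orient $P_0=E$ and $P_{m+4}=F^\perp$ so that the given chain satisfies $A_{m+3}\cdots A_1P_0\sim P_{m+4}$. Let $\mathcal T$ be the open set of chains satisfying this relation. Map a chain first to the sequence $P_i=A_i\cdots A_1P_0$, and then to $(P_2,P_4,\dots,P_{m+2})$. By (i) and (ii), both maps are open and have connected fibers.

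The final image consists of the sequences in which no two consecutive terms of $P_0,P_2,\dots,P_{m+4}$ are opposite. It is the complement of finitely many submanifolds of codimension at least two, so it is nonempty and connected. Hence $\mathcal T$ is nonempty and connected. Nonemptiness in the case $m=0$ shows that $\mathcal T$ contains a chain beginning with $m$ identities.

**PROPOSITION 10.** *Let $g_1,\dots,g_{m+3}$ be regular and fix $0$, and let $G$ be their product. Suppose $DG(0)E\oplus F=R^n$. The $g_i$ can be modified in an arbitrarily small ball about $0$, remaining regular and fixing $0$, so that the first $m$ of them equal $I$ near $0$, and the new product $\tilde G$ satisfies*
$$E\cap\tilde G^{-1}(F)\subset E\cap G^{-1}(F).$$

**Proof.** Take a smooth path $(A_i(t))$, $t\in R$, of chains as in Proposition 9. We may assume that $A_i(t)=Dg_i(0)$ for $t\ge1$, and that for $t\le0$ the chain is constant and begins with $m$ identities. Write the potential of $g_i$ as $\frac12\langle A_i(1)x,x\rangle+R_i(x)$, with $R_i(x)=O(|x|^3)$. Let $\chi$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. For small $\alpha,r>0$ put
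$$t(x)=1+\alpha\log(|x|/r),\qquad \tilde f_i(x)=\tfrac12\langle A_i(t(x))x,x\rangle+\chi(t(x))R_i(x).$$

This function is quadratic near $0$, and is the original potential outside $B_r$. With constants independent of $\alpha$ and $r$, we have for $0<|x|\le1$
$$D^2\tilde f_i(x)=A_i(t(x))+O(\alpha+|x|),\qquad \nabla\tilde f_i(x)=A_i(t(x))x+O\big((\alpha+|x|)|x|\big).$$
When $\alpha$ and $|x|$ are small, each gradient therefore changes $|x|$ by a bounded factor, and so changes $t(x)$ by $O(\alpha)$. Consequently
$$\tilde G(x)=A_{m+3}(t(x))\cdots A_1(t(x))\,x+O\big((\alpha+|x|)|x|\big).$$

For $x\in E$, the distance of the main term from $F$ is at least a fixed multiple of $|x|$. We can thus fix $\alpha$ and $\rho$ so that, for all $r<\rho$, the Hessians are positive definite and $\tilde G(x)\notin F$ for nonzero $x\in E\cap B_\rho$. For small $r$ we have $\tilde G=G$ outside $B_\rho$, and the conclusion follows.

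A *block* is a chain of $m+4$ elements. We say that it *idles* at $x$ if, for each $i\le m$, its $i$th member $g_i$ is a translation near $g_{i-1}\cdots g_1(x)$. A chain made of consecutive blocks idles at $x$ if one of its blocks idles at the point where the trajectory of $x$ enters that block. The set of such $x$ is open.

**THEOREM 2.** *Let $n\ge3$, and let $Z$ be a compact subset of a finite union of $d$-dimensional affine subspaces of $R^n$. Among the chains of $d+1$ blocks, those which have regular members and idle at every point of $Z$ are dense.*

**Proof.** We use induction, starting from $d=-1$ and $Z=\emptyset$. Prescribe a nonempty open set $\mathcal N_i\subset\mathcal G$ for each member. Choose regular $g_i\in\mathcal N_i$ for $i\le m+3$, with product $G$.

Approximate the potential of an element of $\mathcal N_{m+4}$, on a large ball, by a maximum $p$ of finitely many affine functions. If the approximation is close enough, then the regular map
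$$g^\lambda=\nabla(p*\varphi_\lambda)+\lambda I$$
lies in $\mathcal N_{m+4}$ for all small $\lambda$, and this remains so after a small translation of $p$. Put
$$\Sigma=\{x\mid\dim\partial p(x)\ge d\},\qquad Z'=\bigcup_{x\notin\Sigma}\partial p(x).$$
The set $\Sigma$ lies in finitely many distinct affine subspaces $F_\beta$ of dimension $n-d$. The set $Z'$ is a finite union of polytopes of dimension less than $d$, and is unaffected by translating $p$. By induction, choose the last $d$ blocks, with regular members in the prescribed sets, so that they idle on an open set $W\supset Z'$.

Let $E_\alpha$ be finitely many distinct $d$-dimensional affine subspaces covering $Z$. By Sard's theorem, we can translate $p$ so that each $G(E_\alpha)$ is transversal to each $F_\beta$, and so that each point of intersection belongs to just one $G(E_\alpha)$ and one $F_\beta$. The set $Y=Z\cap G^{-1}(\bigcup F_\beta)$ is then finite.

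After normalizing by translations, apply Proposition 10 along the trajectory of each point of $Y$, in small disjoint balls. The modified members remain in their prescribed sets, and their product $\tilde G$ satisfies $Z\cap\tilde G^{-1}(\Sigma)\subset Y$. The first block now idles on an open set $O\supset Y$, whatever its last member may be.

The compact set $K=\tilde G(Z\setminus O)$ misses $\Sigma$. Since $p$ is polyhedral, each $x_0\in K$ has a neighborhood on which $\partial p(x)\subset\partial p(x_0)$. The latter set is convex and lies in $Z'$. By compactness, $\nabla(p*\varphi_\lambda)(K)\subset Z'$ for small $\lambda$, and hence $g^\lambda(K)\subset W$ for small $\lambda$.

Take $g_{m+4}=g^\lambda$. At points of $Z\cap O$ the first block idles, and at the other points of $Z$ a later block does.

**5. The group generated by gradient homeomorphisms.** We need a way of splitting an isotopy which is small only in the uniform sense. The following proof is a smooth version of the wrapping construction of Edwards and Kirby [13]. It is valid in all dimensions, including four.

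**PROPOSITION 11.** *Let $U_1,\dots,U_q$ be bounded open sets covering a closed ball $B$. There is a neighborhood $V$ of $I$ in $\mathcal H$ such that the endpoint of every smooth isotopy in $V$ is a product of diffeomorphisms $s_q\cdots s_1s_0$, where $s_0=I$ near $B$, and $s_k$ has compact support in $U_k$ for $k\ge1$.*

**Proof.** We first prove the following assertion.

(5.1) *Let $D$ be a compact domain with smooth boundary $\Gamma$, and let $\eta>0$. There is an $\varepsilon>0$ with this property: if a smooth isotopy $(u_t)$ moves the points within $\eta$ of $D$ by less than $\varepsilon$, then it agrees on $D$ with a smooth isotopy $(r_t)$ which moves all points by less than $\eta$, and whose support is within $\eta$ both of $D$ and of the support of $(u_t)$.*

Take an exterior collar $\Gamma\times[0,10]$, with coordinates $(\sigma,z)$, whose lines have length less than $\eta/3$. Let $\tau(z)=z+4$. Let $\omega$ be an increasing diffeomorphism of $R$ with $\omega(z)=z$ for $z\le2$ and $\omega(z)=z+4$ for $z\ge3$. Both act on the collar coordinate. If $\varepsilon$ is small, then
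$$\Phi_t=\tau\,u_t\,\omega^{-1}u_t^{-1}\omega\,\tau^{-1}u_t$$
is defined and close to $I$ near $\Gamma\times[5,9]$. It equals $u_t$ near $z=5$ and $\tau u_t\tau^{-1}$ near $z=9$. Its restriction to $\Gamma\times[5,9]$ therefore extends to a smooth family $\hat u_t$ of local diffeomorphisms of $\Gamma\times R$ commuting with $\tau$.

Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. On the manifold $D^+=D\cup(\Gamma\times[0,\infty))$, use $u_t$ up to $z=5$, and beyond that use
$$(\sigma,z)\mapsto\hat u_{t\chi(z/R)}(\sigma,z).$$
By periodicity, these maps are local diffeomorphisms when $R$ is large, since the variation of the time parameter contributes only $O(1/R)$ to the derivative. They equal $I$ outside a compact set, and they start from $I$. Hence they are coverings of degree one, that is, diffeomorphisms of $D^+$.

Identify $D^+$ with $D\cup(\Gamma\times[0,10))$ by compressing the $z$-coordinate beyond $6$, and extend the resulting isotopy by $I$. This defines $(r_t)$. In the collar, it changes $\sigma$ by an amount tending to $0$ with $\varepsilon$, and it fixes every line that is fixed pointwise by all $u_t$. Thus (5.1) holds.

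Next we show by induction on $q$ that, for compact $K\subset U_1\cup\dots\cup U_q$, every sufficiently small smooth isotopy $(u_t)$ supported in $K$ has an endpoint of the form $s_q\cdots s_1$. The case $q=0$ is trivial. In general, choose $D\subset U_1$ with $K\setminus\operatorname{int}D\subset U_2\cup\dots\cup U_q$, and apply (5.1) with $\eta$ small. Then $(r_t)$ has compact support in $U_1$. The isotopy $(u_tr_t^{-1})$ is as small as we please, and is supported in a prescribed compact neighborhood of $K\setminus\operatorname{int}D$. The induction hypothesis applies to it.

Finally, given $(u_t)$ in a small neighborhood $V$, apply (5.1) with $D$ a ball slightly larger than $B$. Put $s_0=r_1^{-1}u_1$, and factor $r_1$ as just described.

We shall also use a standard consequence of Baire's theorem.

(5.2) *Let $\mu$ be a continuous map from a Polish space $\mathcal P$ to a Polish group, such that the image of every nonempty open set is somewhere dense. Then $\mu(\mathcal P)^{-1}\mu(\mathcal P)$ is a neighborhood of the identity.*

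Indeed, preimages of closed nowhere dense sets are nowhere dense, so $\mu(\mathcal P)$ is not meager. Being analytic, it has the Baire property, and Pettis's theorem applies [17, Theorems 21.6 and 9.9].

**THEOREM 3.** *For each $n\ge3$ there is an $N=N(n)$ such that the following conditions on a homeomorphism $h$ of $R^n$ are equivalent:*

(a) *$h$ is a finite composition of gradient homeomorphisms of convex functions;*

(b) *$h$ is a composition of $N$ of them;*

(c) *$h$ is smoothable.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Proposition 1(d). We must show that $\mathcal S=\mathcal G^N$. With $M$ as in Theorem 1, put
$$m_0=2M+4,\qquad m=\nu m_0,\qquad L=m_0+(n+1)(m+4).$$
The chains of length $L$ form a Polish space, and the product map $\mu$ from this space to $\mathcal S$ is continuous. We verify the hypothesis of (5.2). Let $\mathcal N=\mathcal N_1\times\dots\times\mathcal N_L$ be nonempty and open.

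Choose the first $m_0$ members $g_i\in\mathcal N_i$ regular and compactly supported. Take a closed ball $B$ containing their supports in its interior, so large that any element of $\mathcal G$ agreeing with $g_i$ on $B$ lies in $\mathcal N_i$. These members preserve $B$. By Theorem 2 with $d=n$, choose the remaining $n+1$ blocks, with regular members in the prescribed sets, so as to idle on $B$. Let $G$ be the product of the whole chain.

Let $\Pi_j$ be the product of all members preceding the $j$th block. We can cover $B$ by compact sets $K_j$ such that the $j$th block idles on a neighborhood of $\Pi_j(K_j)$. Cover $\Pi_j(K_j)$ by balls of radius $r$ as in (3.2). Take $r$ so small that these balls lie in that neighborhood, and that every element of $\mathcal G$ uniformly within $2r$ of a member $g_i$ lies in $\mathcal N_i$.

Divide the first $m$ members of each block into $\nu$ consecutive *runs* of length $m_0$, and assign one family of balls to each run. Number all the runs $1,\dots,q$ in order of occurrence. If the $k$th run belongs to the $j$th block, let $U_k$ be the preimage under $\Pi_j$ of the union of its family. Let $P_k$ be the product of all members preceding the run. The sets $U_k$ cover $B$. Each $P_k(U_k)$ is a union of disjoint balls of radius $r$, and the members of the $k$th run move each of these balls by successive translations.

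Take $V$ from Proposition 11, and let $s=s_q\cdots s_1s_0$ be the endpoint of a smooth isotopy in $V$. We claim that $Gs$ lies in the closure of $\mu(\mathcal N)$ in $\mathcal S$.

By Theorem 1 and Proposition 4(b), $s_0$ is a limit of products $\gamma_{m_0}\cdots\gamma_1$ with $\gamma_i\in\mathcal G$ equal to $I$ on $B$. For $i\le m_0$, replace $g_i$ by $g_i\gamma_i$, which belongs to $\mathcal N_i$ by (2.1). Since the supports are disjoint, this multiplies the product of these members on the right by $\gamma_{m_0}\cdots\gamma_1$.

For $k\ge1$, apply Theorem 1 and Proposition 4(a) in each ball of $P_k(U_k)$. They show that $P_ks_kP_k^{-1}$ is a limit of products $\gamma_{m_0}\cdots\gamma_1$, where each $\gamma_i$ is made up of one compactly supported element of $\mathcal G$ in each ball. If $a_1,\dots,a_{m_0}$ are the members of the run, replace $a_i$ by
$$a_i\,(a_{i-1}\cdots a_1)\,\gamma_i\,(a_{i-1}\cdots a_1)^{-1}.$$
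On each ball the conjugation is by a translation. By (2.1), the new member therefore lies in $\mathcal G$, and it is within $2r$ of $a_i$. Again the product of the run has been multiplied on the right by $\gamma_{m_0}\cdots\gamma_1$.

All the modified chains lie in $\mathcal N$, and their products tend to $Gs_q\cdots s_1s_0=Gs$. This proves the claim. By Proposition 1(c), the maps $s$ considered are dense in $V^\circ$. Hence the closure of $\mu(\mathcal N)$ contains $GV^\circ$.

It follows from (5.2) that $\mathcal G^{2L}$ is a neighborhood of $I$ in $\mathcal S$. As $\mathcal G^M$ is dense, $\mathcal S=\mathcal G^{2L+M}$.

**THEOREM 4.** *If $n\ne2,4$, every orientation-preserving homeomorphism of $R^n$ is a composition of $N(n)$ gradient homeomorphisms of convex functions. If $n=2$ or $n=4$, some orientation-preserving homeomorphism is not a finite composition of them.*

**Proof.** For $n=1$ we have $\mathcal H=\mathcal G$.

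Let $n=3$ or $n\ge5$. We show that $\mathcal S=\mathcal H$, using two known theorems. First, diffeomorphisms are dense in $\mathcal H$. This is due to Munkres [20] for $n=3$, and to Connell and Bing [11], together with Kirby [18], for $n\ge5$; see [19] for an account. Second, given a finite open cover $U_0,\dots,U_q$ of a closed manifold, every homeomorphism sufficiently near the identity is a product $s_q\cdots s_0$ of homeomorphisms with $\operatorname{supp}s_k\subset U_k$ [13, proof of Corollary 1.3].

Let $V$ be an open neighborhood of $I$ in $\mathcal H$. For some closed ball $B$ and some $r>0$, it contains every element that moves the points of $B$ by at most $2\nu r$. Cover $B$ by unions $U_1,\dots,U_\nu$ of disjoint balls of radius $r$, and let $U_0$ be the complement of $B$ in $R^n\cup\{\infty\}$. Every $s\in\mathcal H$ near $I$ factors accordingly, and $s_0$ fixes $\infty$ because the other factors do.

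Apply (3.1) to $s_0$ and to the part of each $s_k$ in each ball, and approximate these homeomorphisms by diffeomorphisms $P$. Each is then a limit in $\mathcal H$ of commutators $P\theta P^{-1}\theta^{-1}$, as in Proposition 4. Deforming $\theta$ linearly to $I$ joins the commutator to $I$ by a smooth isotopy. This isotopy is supported in the ball in question or, in the case of $s_0$, equals $I$ on $B$. The product of all these isotopies lies in $V$.

Thus the closure of $V^\circ$ in $\mathcal H$ is a neighborhood of $I$. By (5.2), applied to the inclusion of $\mathcal S$ in $\mathcal H$, the subgroup $\mathcal S$ is open. It is also dense, so $\mathcal S=\mathcal H$, and Theorem 3 applies.

Let $n=2$, and use complex notation. For $g\in\mathcal G$ and $z\ne w$, the quotient $(g(z)-g(w))/(z-w)$ has positive real part. So if $h\in\mathcal G^k$, the function $(h(z)-h(0))/z$ has, on the positive real axis, a continuous argument bounded by $k\pi/2$. The diffeomorphism $h(z)=z\exp(i|z|^2)$ fails this condition for every $k$.

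Let $n=4$. There is an open set $\Omega\subset R^4$ which is homeomorphic but not diffeomorphic to $R^4$ [12]. Let $e:R^4\to\Omega$ be an orientation-preserving homeomorphism. By the generalized Schoenflies theorem [8], the restriction of $e$ to $\bar B_{r+2}$ extends to some $e_r\in\mathcal H$.

Suppose every $e_r$ were smoothable. The image of $\bar B_{r+1}$ under a diffeomorphism close to $e_r$ would be a smooth closed ball, lying in $e(B_{r+2})$ and containing $e(\bar B_r)$ in its interior. Then $\Omega$ would be the union of a sequence of smooth closed balls, each interior to the next. By the disc theorem [21] it would be diffeomorphic to $R^4$. Hence some $e_r$ lies outside $\mathcal S$, and the proof is complete.

**COROLLARY.** *For $n\ge3$, the gradient homeomorphisms of convex functions, the monotone homeomorphisms, and the axial homeomorphisms in the coordinate directions all generate the same group $\mathcal S$. In each case $nN(n)$ factors suffice.*

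**Proof.** Axial maps are smoothable by Proposition 1(d). A monotone homeomorphism $g$ is smoothable by means of the family $g*\varphi_\lambda+\lambda I$. Every element of $\mathcal G$ is monotone.

It remains to write $\nabla f\in\mathcal G$ as a product of $n$ axial maps. The restrictions of $f$ to affine subspaces are strictly convex and superlinear. Hence $H_i=(\partial_1f,\dots,\partial_if,x_{i+1},\dots,x_n)$ is a continuous bijection, and so a homeomorphism. It preserves orientation, as one sees by deforming $f$ linearly to $|x|^2/2$. Thus each $H_iH_{i-1}^{-1}$ is axial in the direction $e_i$.

**REMARK.** Compositions of maps that change one coordinate at a time were the subject of a question of Ulam; for the plane see Eggleston [14]. We do not know whether $N(n)$ can be taken independent of $n$, or whether the conclusion of Theorem 4 for $n\ne2,4$ extends to infinite-dimensional Hilbert space.
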